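\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Selective extinction in a cascade model]{Selective extinction in a degenerate cascade model of population dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two age-structured populations $y$ and $p$ disperse with coefficients $d_1x^{\alpha_1}$ and $d_2x^{\alpha_2}$, $0\le\alpha_i<2$. The first acts on the second, and one control acts on the first in an interval $\omega\Subset(0,1)$. We ask whether $p$ can be driven exactly to zero while $y$ is spared. Suppose that the mortality and interaction rates are independent of $x$ and of Gevrey class $2$ along cohorts, and that the interaction is positive. Then the surviving profiles of $y$, at ages above any $\delta>0$, are dense if and only if $\alpha_1=\alpha_2$. For distinct exponents in $[0,1)$, the extinction of $p$ forces that of $y$ everywhere outside $\omega$. For general exponents we compute the closure of the surviving profiles in terms of two arithmetic progressions; in one of the four cases we need $\omega$ to begin close to the degeneracy. Forced extinction is also proved for more general dispersion coefficients and for $x$-dependent rates, under explicit conditions at the endpoints.
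\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the system
\begin{equation}\label{sys}
\begin{aligned}
&y_t+y_a-(k_1(x)y_x)_x+\mu_1y=\vartheta\chi_\omega &&\text{in }Q,\\
&p_t+p_a-(k_2(x)p_x)_x+\mu_2p+\mu_3y=0 &&\text{in }Q,\\
&y(0,a,x)=y^0(a,x),\quad p(0,a,x)=p^0(a,x)&&\text{in }Q_A,\\
&y(t,0,x)=\int_0^A\beta_1y\,da,\quad p(t,0,x)=\int_0^A\beta_2p\,da&&\text{in }(0,T)\times(0,1),
\end{aligned}
\end{equation}
where $Q_A=(0,A)\times(0,1)$, $Q=(0,T)\times Q_A$ and $\omega=(x_1,x_2)\Subset(0,1)$. We put $q=(0,T)\times(0,A)\times\omega$. Both unknowns vanish at $x=1$. At $x=0$, where $k_i$ may vanish, the $i$-th unknown is zero if $1/k_i$ is integrable and has zero flux otherwise. The functions $y$ and $p$ are the densities of two populations at time $t$, age $a$ and gene type $x$. Their mortality rates are $\mu_1,\mu_2$, their fertility rates are $\beta_1,\beta_2$, and $\mu_3$ measures the action of $y$ on $p$. The control $\vartheta\in L^2(q)$ reaches $p$ only through $y$.

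For degenerate parabolic cascades without age, null controllability with one force was obtained by Cannarsa and de Teresa \cite{CdT} for a common diffusion coefficient, and by Ait Ben Hassi et al.\ \cite{Haj1,Haj2} for two different ones. Ainseba, Echarroudi and Maniar \cite{AEM} studied \eqref{sys} and steered both populations to zero at the ages $a\in(\delta,A)$. Boutaayamou and Fragnelli \cite{BF} treated the non-divergence form, and Maity, Tucsnak and Zuazua \cite{MTZ} gave a general way to transfer null controllability to age-structured systems. In all these works the aim is to remove the whole state.

However, one of the interpretations of \eqref{sys} offered in \cite{AEM} is a pair of healthy and cancerous cell populations. One may also think of $y$ as a natural enemy released against a pest $p$. In both situations only one population should disappear. We therefore ask: \emph{what can remain of $y$ when $p$ has been driven to extinction?} For $\delta\in(0,A)$, the problem is to describe
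\begin{equation}\label{S}
\cS=\big\{\,y(T)|_{(\delta,A)\times(0,1)}\ :\ \vartheta\in L^2(q),\ \ p(T)=0\text{ in }(\delta,A)\times(0,1)\,\big\}.
\end{equation}

To our knowledge this question has not been considered, even without age structure. The closest work is that of Ammar Khodja, Chouly and Duprez \cite{ACD} on partial null controllability. They ask when some components of a parabolic system can be steered to zero, the others being left free, and they exhibit a space-dependent coupling for which this fails. A mixed controllability property of a heat--wave cascade is studied in \cite{DLM}, and sign constraints for parabolic systems in \cite{LM}. For one equation with $k=x^\alpha$, Cannarsa, Martinez and Vancostenoble \cite{CMV2} found a class of reachable targets of the form $x^{1-\alpha}F(x^{2-\alpha})$, with $F$ analytic, and noticed that only $0$ lies in these classes for all $\alpha\in[0,1)$. This incompatibility between exponents is one of our ingredients.

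We show that the answer depends on the difference between the two dispersion laws. Let $k_i=d_ix^{\alpha_i}$ with $d_i>0$ and $\alpha_i\in[0,2)$. Let the $\mu_i$ be independent of $x$ and of Gevrey class $2$ along cohorts, with $\mu_3>0$. Our main result, Theorem \ref{main}, gives the following for all $T$, $\delta$, initial data and bounded fertility rates.
\begin{itemize}
\item $\cS$ is dense in $L^2((\delta,A)\times(0,1))$ if and only if $\alpha_1=\alpha_2$.
\item If $\alpha_1\ne\alpha_2$ both lie in $[0,1)$, the range of the standing hypothesis of \cite{AEM}, then $\overline\cS=L^2((\delta,A)\times\omega)$. Every control that removes $p$ also removes $y$ outside $\omega$.
\item If $\alpha_1\neq\alpha_2$ both lie in $[1,2)$, the survivors vanish on $(x_2,1)$. They are constant in $x$ on $(0,x_1)$, unless one of the numbers $2-\alpha_1$, $2-\alpha_2$ is an integer multiple of the other. In these resonant cases they are dense on $(0,x_1)$; when $\alpha_1>\alpha_2$ we prove this for small $x_1$.
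\end{itemize}
The theorem also covers one weak and one strong degeneracy. Theorem \ref{rigid} proves forced extinction for more general $k_i$ and for $x$-dependent rates, under conditions at the endpoints. As a by-product, the failure of partial null controllability found in \cite{ACD} occurs for every $C^1$ coupling $b$ with $bb'\neq0$ at an endpoint outside $\overline\omega$, and for every nonzero datum of the uncontrolled component (Corollary \ref{partial}).

The proofs rest on expansions of the final state at an endpoint in terms of the time derivatives of its Cauchy data, as in the flatness approach of Martin, Rosier and Rouchon \cite{MRR1,MRR2}. The expansion of $p(T)$ mixes the powers of $x$ attached to both operators, and the point is to decide whether its terms can all cancel. Sometimes they can, and we then use a perturbed M\"untz theorem to show that this happens for a dense set of profiles.

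Section \ref{sec2} recalls well-posedness and proves the results on forced extinction. Section \ref{sec3} constructs the controls and determines $\overline\cS$. The regularity estimates and the M\"untz type lemma are proved in an appendix.

\section{Well-posedness and forced extinction}\label{sec2}

\subsection{Well-posedness result}
Throughout the paper, for $i=1,2$,
\begin{equation}\label{Hk}
\begin{cases}
k_i\in C([0,1])\cap C^1((0,1]),\quad k_i>0\text{ in }(0,1],\\
\text{either }1/k_i\in L^1(0,1)\ \ \text{(WD)},\quad\text{or }k_i=d_ix^{\alpha_i}\text{ with }1\le\alpha_i<2\ \ \text{(SD)}.
\end{cases}
\end{equation}
The coefficients of \cite{AEM}, which satisfy $xk_i'\le\gamma k_i$ with $\gamma<1$, are (WD). So are the nondegenerate ones. On the rates we assume, for some $K>0$,
\begin{equation}\label{Hmu}
\begin{cases}
\beta_1,\beta_2\in L^\infty(Q),\qquad \mu_1,\mu_2,\mu_3\in C^\infty([0,T]\times[0,A];L^\infty(0,1)),\\
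\|(\partial_t+\partial_a)^j\mu_i\|_{L^\infty(Q)}\le K^{j+1}j!^2\quad\text{for all }j\ge0,\ i=1,2,3.
\end{cases}
\end{equation}
For instance, the $\mu_i$ may be analytic in $(t,a)\in[0,T]\times[0,A]$, or bounded functions of $x$ alone.

Let $V_i$ be the closure of $C_c^\infty(0,1)$ for the norm $\|u\|_{L^2}+\|\sqrt{k_i}u_x\|_{L^2}$. The operator $L_iu=(k_iu_x)_x$, with domain $D(L_i)=\{u\in V_i:k_iu_x\in H^1(0,1)\}$, is self-adjoint and nonpositive, and its domain encodes the boundary conditions stated above \cite{CMP,CMV1}. We also write $L_i$ for the differential expression.

For $\vartheta\in L^2(q)$ and $y^0,p^0\in L^2(Q_A)$, system \eqref{sys} has a unique solution in
\[
C([0,T];L^2(Q_A)^2)\cap L^2((0,T)\times(0,A);V_1\times V_2).
\]
See \cite[Theorem 2.1]{AEM} and \cite{Webb}: for either type of degeneracy, integration along characteristics reduces \eqref{sys} to a Volterra equation for the newborns.

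We follow the cohort that has age $a$ at time $T$. For $0<h\le\min(T,a)$ and $s\in[-h,0]$, put $(Y,P)(s,x)=(y,p)(T+s,a+s,x)$, and evaluate $\mu_i$ and $\vartheta$ at the same point. For almost every $a$, the pair $(Y,P)$ belongs to $C([-h,0];L^2(0,1)^2)\cap L^2(-h,0;V_1\times V_2)$ and solves
\begin{equation}\label{coh}
Y_s-L_1Y+\mu_1Y=\vartheta\chi_\omega,\qquad P_s-L_2P+\mu_2P+\mu_3Y=0,
\end{equation}
with $(Y,P)(0)=(y,p)(T,a,\cdot)$. The results of this section are stated for arbitrary solutions of \eqref{coh} in this class. They thus apply to the final state of \eqref{sys} at almost every age in $(0,A)$, whatever the control and the fertility rates.

\subsection{Forced extinction results}

\begin{theorem}\label{rigid}
Assume \eqref{Hk} and \eqref{Hmu}. Let $(Y,P)$ solve \eqref{coh} and put $b=\mu_3(T,a,\cdot)$.

\noindent$i)$ Suppose that $k_1,k_2$ are \emph{(WD)}, that $b$ is bounded below by a positive constant near $0$, and that, as $x\to0$, one of the following holds:
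\begin{itemize}
\item[(a)] $k_2/k_1\to0$;
\item[(b)] $k_i=d_ix^{\alpha_i}(1+o(x^\gamma))$ and $b=b_0(1+o(x^\gamma))$, where $0\le\alpha_2<\alpha_1<1$ and $\gamma=\alpha_1-\alpha_2$.
\end{itemize}
If $P(0,\cdot)$ vanishes near $x=0$, then $Y(0,\cdot)=0$ in $(0,x_1)$.

\noindent$ii)$ Suppose that $b$ is differentiable at $1$, that $b(1)>0$, and that
\begin{equation}\label{D}
\sum_{j=1}^N\varrho^j\,j\,(\kappa j-2\lambda)\ne0\quad\text{for all }N\geq1,
\end{equation}
where $\varrho=k_2(1)/k_1(1)$, $\kappa=(\log(k_1/k_2))'(1)$ and $\lambda=b'(1)/b(1)$. If $P(0,\cdot)$ vanishes near $x=1$, then $Y(0,\cdot)=0$ in $(x_2,1)$.
\end{theorem}

Condition \eqref{D} holds, for instance, if $\kappa\lambda\le0$ and $(\kappa,\lambda)\neq(0,0)$.

The proof uses the equations only on one component of $[0,1]\setminus\overline\omega$, which we write as $I=[0,\bar x)$. For the right component we first change $x$ into $1-x$; both coefficients are then (WD) on $I$. Put $e_i(x)=\int_0^x1/k_i$ in case (WD), $e_i=1$ in case (SD), and
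\[
J_iu(x)=\int_0^x\frac1{k_i(r)}\int_0^ru(z)\,dz\,dr,\qquad E^i_n=J_i^ne_i .
\]
Thus $L_ie_i=0$ and $L_iJ_iu=u$. We write $\mu_{i,j}=\partial_s^j\mu_i|_{s=0}$, so that $b=\mu_{3,0}$. We need two lemmas and a proposition. The first lemma is proved in the appendix.

\begin{lemma}\label{jets}
$i)$ The functions $y_j=\partial_s^jY(0,\cdot)$ and $p_j=\partial_s^jP(0,\cdot)$, $j\geq0$, are well defined and locally bounded on $I$. There are real numbers $f_j,g_j$ such that, on $I$,
\begin{align}
y_j&=f_je_1+J_1\Big(y_{j+1}+\sum_{l\le j}\tbinom jl\mu_{1,j-l}\,y_l\Big),\label{yj}\\
p_j&=g_je_2+J_2\Big(p_{j+1}+\sum_{l\le j}\tbinom jl(\mu_{2,j-l}\,p_l+\mu_{3,j-l}\,y_l)\Big).\label{pj}
\end{align}
$ii)$ If $f_j=0$ for all $j$, then $y_0=0$ on $I$.

The assertions on $Y$ use only the first equation of \eqref{coh}, on $I$.
\end{lemma}

Until the end of the proof of Theorem \ref{rigid}, both coefficients are (WD) on $I$, and all estimates are for $x\to0$. Put $\e(x)=x(e_1(x)+e_2(x))$, so that $\e=o(x)$. For $u\geq0$, the function $J_iu$ is nondecreasing and $J_i(\e u)\le\e J_iu$. If $u$ is also nondecreasing, then
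\begin{equation}\label{gain}
J_iu\le xe_iu\le\e u .
\end{equation}

\begin{lemma}\label{volt}
Let $J$ be $J_1$ or $J_2$. Let $u_j,r_j,B_{jl}$ be bounded near $0$, with
\[
u_M=r_M,\qquad u_j=r_j+J\Big(u_{j+1}+\sum_{l\le j}B_{jl}u_l\Big)\quad(0\le j<M).
\]
If $\sum_{j\le M}J^j|r_j|=O(w)$, with $w\ge0$ nondecreasing, then $u_0=\sum_{j\le M}J^jr_j+O(\e w)$.
\end{lemma}

\begin{proof}
For $0\le n\le M$, iteration gives
\[
J^nu_n=\sum_{j=n}^MJ^jr_j+\sum_{j=n}^{M-1}\sum_{l\le j}J^{j+1}(B_{jl}u_l).
\]
Let $U(x)=\sup_{(0,x)}\sum_{l\le M}J^l|u_l|$. By \eqref{gain}, $J^{j+1}|u_l|\le J^{j+1-l}U\le\e U$ for $l\le j$ and small $x$. Hence $U\le Cw+C\e U$, so $U=O(w)$. The identity with $n=0$ gives the result.
\end{proof}

\begin{proposition}\label{nec}
Suppose that $b$ is bounded below by a positive constant near $0$, and put
\[
H_N=\sum_{j=0}^NJ_2^{j+1}\big(b\,E^1_{N-j}\big).
\]
If $p_0=0$ near $0$ and $y_0\not\equiv0$ on $I$, there are $N\geq0$, $0\le n\le N+1$ and $C>0$ such that
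\begin{equation}\label{match}
H_N=C\,E^2_n\,(1+o(x)).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{jets} there is a least $N$ with $f_N\neq0$, and we may assume $f_N=1$. By \eqref{yj}, \eqref{pj} and \eqref{gain}, $y_j=O(e_1)$ and $p_j=O(e_2)$ for every $j$. We claim that
\begin{equation}\label{yl}
y_l=E^1_{N-l}\,(1+O(\e)),\qquad0\le l\le N.
\end{equation}
For $l=N$ this follows from \eqref{yj} and \eqref{gain}. Let $l<N$ and assume \eqref{yl} for the indices below $l$. Apply Lemma \ref{volt} to $u_j=y_{l+j}$, with $M=N-l$, $r_M=y_N$ and $w=E^1_{N-l}$. For $j<M$, the term $r_j$ is the image by $J_1$ of a bounded combination of $y_0,\dots,y_{l-1}$, so $r_j=O(\e w)$. This gives \eqref{yl} for $l$.

Since $k_1$ is bounded, $x=O(e_1)$, and so $E_1^2\le xe_2^2=o(e_1)$. Moreover $J_2^{N+1}e_1=O(H_N)$. Hence
\begin{equation}\label{small}
E^2_{N+2}=o(H_N),\qquad E^2_{N+3}=O(\e H_N).
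\end{equation}
Now apply Lemma \ref{volt} to $u_j=p_j$, with $M=N+3$, $r_M=p_M$ and
\[
r_j=g_je_2+\sum_{l\le j}\tbinom jlJ_2(\mu_{3,j-l}\,y_l),\qquad j<M.
\]
By \eqref{small}, $J_2^M|r_M|=O(\e H_N)$. The terms $J_2^{j+1}(\mu_{3,j-l}y_l)$ are of three kinds.
\begin{itemize}
\item Those with $l=j\le N$ add up to $H_N(1+O(\e))$, by \eqref{yl}.
\item Those with $l<j$ and $l\le N$ are $O(J_2^{j-l}J_2^{l+1}E^1_{N-l})=O(\e H_N)$.
\item Those with $l>N$ are $O(J_2^{j+1}e_1)=O(\e H_N)$, because $j\geq N+1$.
\end{itemize}
Let $n$ be the first index in $\{0,\dots,N+2\}$ with $g_n\ne0$ and put $G=g_nE_n^2$; put $G=0$ if there is none. Then $\sum_{j<M}g_jE_j^2=G(1+O(\e))$. With $w=H_N+|G|$ we obtain
\[
p_0=H_N+G+O\big(\e(H_N+|G|)\big).
\]
As $p_0=0$, it follows that $G<0$ and $H_N=|G|(1+O(\e))$. Finally, \eqref{small} excludes $n=N+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
It suffices to rule out \eqref{match} in each case.

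In case (a) we have $1/k_1=o(1/k_2)$, so $E^1_j=o(E_j^2)$ for all $j$. Therefore $H_N=o(E^2_{N+1})$, which is incompatible with \eqref{match} for $n\le N+1$.

In case (b) put $\theta_i=2-\alpha_i$, so that $\gamma=\theta_2-\theta_1\in(0,1)$. There are constants $c,c_j>0$ such that
\begin{align*}
J_2^{j+1}(bE^1_{N-j})&=c_j\,x^{(N+1)\theta_1+\theta_2-1+j\gamma}(1+o(x^\gamma)),\\
E_n^2&=c\,x^{(n+1)\theta_2-1}(1+o(x^\gamma)).
\end{align*}
The leading terms of \eqref{match} give $(N+1)\theta_1=n\theta_2$. Since $0<\theta_1<\theta_2$, this requires $N\geq1$. Then $cH_N/E_n^2=c_0+c_1x^\gamma+o(x^\gamma)$ with $c_1>0$, which contradicts \eqref{match}.

For $ii)$, write $d_i$ and $b_0$ for the values of $k_i$ and $b$ at the right endpoint. In the reflected variable,
\[
k_i=d_i(1+\kappa_ix+o(x)),\qquad b=b_0(1-\lambda x+o(x)),\qquad \kappa_2-\kappa_1=\kappa .
\]
Let $[m,z]$ stand for any function of the form $\frac{x^m}{m!}+z\frac{x^{m+1}}{(m+1)!}+o(x^{m+1})$. Then
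\begin{gather*}
d_ie_i=[1,-\kappa_i],\qquad d_iJ_i[m,z]=[m+2,\,z-(m+2)\kappa_i],\\
b\,[m,z]=b_0\,[m,\,z-(m+1)\lambda].
\end{gather*}
Summing consecutive odd integers, we get $E^i_{j-1}=d_i^{-j}[2j-1,-\kappa_ij^2]$ and
\[
H_N=\sum_{j=1}^{N+1}J_2^{N+2-j}(bE^1_{j-1})
=\frac{b_0}{d_2^{N+2}}\sum_{j=1}^{N+1}\varrho^j\big[2N+3,\ \kappa j^2-2\lambda j-\kappa_2(N+2)^2\big].
\]
The leading terms of \eqref{match} give $n=N+1$. The next terms give $\sum_{j=1}^{N+1}\varrho^j(\kappa j^2-2\lambda j)=0$, contrary to \eqref{D}.
\end{proof}

Since the proof is local, a second control acting directly on $p$ in $\omega$ would change nothing. This has a consequence for the system of \cite[Section 5]{ACD}.

\begin{corollary}\label{partial}
Let $b\in L^\infty(0,1)$ be differentiable at $1$, with $b(1)b'(1)\neq0$, and let $\omega\Subset(0,1)$. Consider
\[
p_t=p_{xx}+b(x)y+u\chi_\omega,\qquad y_t=y_{xx}
\]
in $(0,T)\times(0,1)$, with Dirichlet conditions and initial data in $L^2$. If $y(0)\neq0$, no control $u\in L^2$ achieves $p(T)=0$.
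\end{corollary}

\begin{proof}
Suppose $p(T)=0$. After a change of sign of $y$ if needed, the proof of Theorem \ref{rigid} $ii)$ applies with $\kappa=0$ and $\lambda\ne0$. So $y(T)$ vanishes near $1$. It vanishes identically by analyticity, and $y(0)=0$ by backward uniqueness.
\end{proof}

We now allow both types of degeneracy, in the following setting:
\begin{equation}\label{Hp}
\begin{cases}
k_i=d_ix^{\alpha_i}\text{ with }d_i>0\text{ and }0\le\alpha_i<2,\\
\mu_1,\mu_2,\mu_3\text{ are independent of }x,\quad\mu_3>0\text{ on }[0,T]\times[0,A].
\end{cases}
\end{equation}
Put
\[
\theta_i=2-\alpha_i,\qquad\sigma_i=\max(1-\alpha_i,0),\qquad\Lambda_i=\{\sigma_i+n\theta_i:n=0,1,2,\dots\}.
\]
Since $0\le\sigma_i<\theta_i$, we have $\Lambda_i=(\sigma_i+\theta_i\Z)\cap[0,\infty)$. We call $\Lambda_1,\Lambda_2$ \emph{nested} if one contains the other. On the left component, $e_i$ is a positive multiple of $x^{\sigma_i}$ and
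\begin{equation}\label{mono}
J_ix^\sigma=\frac{x^{\sigma+\theta_i}}{d_i(\sigma+1)(\sigma+\theta_i)},\qquad\sigma\geq0 .
\end{equation}
Multiplying $Y$ by $\exp\int_0^s\mu_1$ and $P$ by $\exp\int_0^s\mu_2$ leaves the final state unchanged and turns \eqref{coh} into
\begin{equation}\label{red}
Y_s-L_1Y=v\chi_\omega,\qquad P_s-L_2P=-c(s)Y,
\end{equation}
where $c=\mu_3\exp\int_0^s(\mu_2-\mu_1)>0$ and $v$ is the new control.

\begin{theorem}\label{arith}
Assume \eqref{Hmu} and \eqref{Hp}, and suppose that $\Lambda_1,\Lambda_2$ are not nested. Let $(Y,P)$ solve \eqref{coh}, with $P(0,\cdot)=0$ near $x=0$. Then $Y(0,\cdot)$ is a constant multiple of $x^{\sigma_1}$ in $(0,x_1)$. The constant is zero if $\sigma_1\notin\Lambda_2$.
\end{theorem}

\begin{proof}
We use the form \eqref{red} and iterate \eqref{yj} and \eqref{pj}. Since $J_i^M$ maps bounded functions to $O(x^{M\theta_i})$, we obtain the asymptotic expansion
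\[
p_0\sim\sum_{n\ge0}g_nE^2_n+\sum_{m,n\geq0}F_{mn}\,J_2^{n+1}E^1_m,\qquad F_{mn}=\sum_{l\le n}\tbinom nlc^{(n-l)}(0)f_{m+l}.
\]
The first sum contains only exponents in $\Lambda_2$. The function $J_2^{n+1}E_m^1$ is a positive multiple of $x^{\sigma_1+m\theta_1+(n+1)\theta_2}$. Only finitely many terms have exponent below a given bound, so the total coefficient of each power of $x$ is zero.

Call $m$ \emph{resonant} if $\sigma_1+m\theta_1\in\Lambda_2$. This holds exactly when the exponent of the term $(m,n)$ lies in $\Lambda_2$. If two consecutive integers were resonant, then $\theta_1\in\theta_2\Z$, every $m$ would be resonant, and $\Lambda_1\subset\Lambda_2$. So the first nonresonant index $m_0$ equals $0$ if $\sigma_1\notin\Lambda_2$, and $1$ otherwise.

We claim that $f_N=0$ for all $N\geq m_0$. If not, let $N\geq m_0$ be least with $f_N\neq0$. For $m\geq m_0$ we have $F_{mn}=0$ when $m+n<N$, and $F_{mn}=c(0)f_N\neq0$ when $m+n=N$. Hence a term $(m,n)$ with $m$ nonresonant and $m+n=N$ must be cancelled by another term $(m',n')$, which satisfies
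\begin{equation}\label{cancel}
m'\geq m_0,\qquad m'+n'\geq m+n,\qquad(m'-m)\theta_1=(n-n')\theta_2\neq0 .
\end{equation}

If $\theta_1>\theta_2$, take $m=m_0$. Then $n-n'>m'-m>0$, which contradicts \eqref{cancel}.

If $\theta_1<\theta_2$, then \eqref{cancel} forces $n'<n$. So the term $(N,0)$ admits no such partner, and $N$ is resonant. Thus $N>m_0$ and $N-1$ is nonresonant. For $(m,n)=(N-1,1)$ we get $n'=0$ and $\theta_2\in\theta_1\Z$. Together with $\sigma_1+N\theta_1\in\Lambda_2$, this gives $\Lambda_2\subset\Lambda_1$, which is excluded.

The claim follows, since $\theta_1=\theta_2$ is excluded too. We conclude by applying Lemma \ref{jets} $ii)$ to $Y-f_0e_1$.
\end{proof}

\section{Surviving profiles and selective extinction results}\label{sec3}

In this section \eqref{Hmu} and \eqref{Hp} hold, $\delta\in(0,A)$ and $h=\min(T,\delta)$. For $a\in[\delta,A]$ we work with \eqref{red} on $(-h,0)$, and we put $\mathcal U=L^2((-h,0)\times\omega)$. The function $c$ depends continuously on $a$ in $C^1([-h,0])$. It is bounded below by a positive constant and is of Gevrey class $2$, uniformly in $a$.

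We first need null controllability. Results of this kind are in \cite{Haj1,AEM}. To cover all pairs of exponents and the dependence on $a$, we give the short proof by a fictitious control, a method taken from \cite{GP}.

\begin{lemma}\label{null}
There are bounded linear operators $\mathcal N_a:L^2(0,1)^2\to\mathcal U$, continuous in $a$, such that the control $\mathcal N_az$ steers \eqref{red} from $z$ at $s=-h$ to $0$ at $s=0$.
\end{lemma}

\begin{proof}
By \cite{CMV1}, the equation $u_s=L_iu$ is null controllable in $L^2(0,1)$ in any time and from any open subinterval. The control of least norm is a bounded linear function of the datum. We use this first to obtain $Y(-h/2)=0$.

Fix an interval $\omega'\Subset\omega$. On $(-h/2,0)$, let $P^f$ be the solution of $u_s=L_2u$ issued from $P(-h/2)$. Let $\hat P$ be the solution with the same datum that is steered to zero by a control supported in $(-h/3,-h/4)\times\omega'$. Take $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega'}$, and a smooth $\eta(s)$ equal to $1$ for $s\le-h/3$ and to $0$ for $s\geq-h/4$. Then $P=(1-\zeta)\hat P+\zeta\eta P^f$ vanishes at $s=0$, and
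\[
P_s-L_2P=\zeta\eta'P^f+[L_2,\zeta](\hat P-\eta P^f).
\]
The right side is supported in $[-h/3,-h/4]\times\operatorname{supp}\zeta$. By interior regularity it is smooth, and each of its derivatives is bounded by a multiple of $\|P(-h/2)\|_{L^2}$. It remains to put $Y=(L_2P-P_s)/c$ and $v=Y_s-L_1Y$ on $(-h/2,0)$.
\end{proof}

Let $\cS_a$ be the linear space of all $Y(0)$, where $(Y,P)$ solves \eqref{red} with some $v\in\mathcal U$ and $P(0)=0$. By Lemma \ref{null}, prescribing the state at $s=-h$ does not change this set.

\begin{lemma}\label{fibre}
The set $\cS$ is a linear space independent of $y^0,p^0$, and each $\xi\in\cS$ satisfies $\xi(a)\in\cS_a$ for almost every $a$. If $\overline{\cS_a}=Z$ for all $a$, then $\overline\cS=L^2(\delta,A;Z)$.
\end{lemma}

\begin{proof}
Let $\Phi v$ and $\Psi_av$ be the values of $Y(0)$ and $P(0)$ for zero initial state. The cohorts of final age in $(\delta,A)$ are already born at time $T-h$. Their state $z(a)$ at that time has the same effect on the final state as the control $-\mathcal N_az(a)$. Hence
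\[
\cS=\{a\mapsto\Phi v(a)\ :\ v\in L^2(\delta,A;\mathcal U),\ \Psi_av(a)=0\text{ a.e.}\},
\]
which proves the first assertion. The orthogonal projection $\Pi_a$ onto $\ker\Psi_a$ is the strong limit of $(1+n\Psi_a^*\Psi_a)^{-1}$, so it is strongly measurable in $a$. Let $\xi\perp\cS$. Take $v(a)=\psi(a)\Pi_au$, with $\psi\in L^2(\delta,A)$ and $u$ in a countable dense subset of $\mathcal U$. We find $\xi(a)\perp\cS_a$ almost everywhere, and the second assertion follows.
\end{proof}

By a \emph{left solution} we mean a smooth solution $(Y^-,P^-)$ of \eqref{red} with $v=0$ on $[-h,0]\times(0,x')$, for some $x'>x_1$, which satisfies the boundary conditions at $0$. Precisely, we require $\zeta\,(Y^-,P^-)\in C^1([-h,0];D(L_1)\times D(L_2))$ for all $\zeta\in C_c^\infty([0,x'))$ equal to $1$ near $0$. Functions on subintervals of $(0,1)$ are extended by zero.

\begin{lemma}\label{glue}
One has $L^2(\omega)\subset\overline{\cS_a}$. If $(Y^-,P^-)$ is a left solution with $P^-(0)=0$, then $Y^-(0)\chi_{(0,x_1)}\in\overline{\cS_a}$.
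\end{lemma}

\begin{proof}
Take a smooth $\zeta$ equal to $1$ near $[0,x_1]$ and supported in $[0,\min(x',x_2))$, and let $\psi\in C_c^\infty(\omega)$. Put
\[
P=\zeta P^--s\,c(0)\psi,\qquad Y=(L_2P-P_s)/c,\qquad v=Y_s-L_1Y .
\]
The functions $Y-\zeta Y^-$ and $v$ are smooth and supported in $[-h,0]\times\omega$. So $(Y,P)$ solves \eqref{red}, with $P(0)=0$ and $Y(0)=\zeta Y^-(0)+\psi$. Since $\psi$ is arbitrary and $(0,0)$ is a left solution, both statements follow.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Assume \eqref{Hmu} and \eqref{Hp}. Let $T>0$, $\delta\in(0,A)$ and $y^0,p^0\in L^2(Q_A)$, and let $\cS$ be given by \eqref{S}.

\noindent$i)$ If $\alpha_1=\alpha_2$, then $\cS$ is dense in $L^2((\delta,A)\times(0,1))$.

\noindent$ii)$ If $\alpha_1\neq\alpha_2$, every element of $\cS$ vanishes for $x\in(x_2,1)$. Moreover, in each of the following cases,
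\[
\overline\cS=L^2\big(\delta,A;\,X\oplus L^2(\omega)\big)
\]
with the indicated subspace $X$ of $L^2(0,x_1)$:
\begin{itemize}
\item[(a)] $X=\{0\}$, if $\Lambda_1,\Lambda_2$ are not nested and $\sigma_1\notin\Lambda_2$;
\item[(b)] $X=\R\,x^{\sigma_1}$, if $\Lambda_1,\Lambda_2$ are not nested and $\sigma_1\in\Lambda_2$;
\item[(c)] $X=L^2(0,x_1)$, if $\Lambda_1\subset\Lambda_2$;
\item[(d)] $X=L^2(0,x_1)$, if $\Lambda_2\subset\Lambda_1$ and $x_1<x_*$, where $x_*>0$ does not depend on $\omega$ or on the initial data.
\end{itemize}
\end{theorem}

For $\alpha_i\in[0,1)$ we have $\Lambda_i=\{n\theta_i-1:n\geq1\}$ with $1<\theta_i\le2$. So two distinct exponents in $[0,1)$ always fall under (a). For $\alpha_i\in[1,2)$ we have $\Lambda_i=\{n\theta_i:n\ge0\}$. So two distinct exponents in $[1,2)$ fall under (b), unless $\theta_1/\theta_2$ or its inverse is an integer. We do not determine $\overline\cS$ when $\Lambda_2\subsetneq\Lambda_1$ and $x_1\geq x_*$.

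\begin{proof}
By Lemma \ref{fibre} it is enough to study $\cS_a$. We shall use the formula
\begin{equation}\label{duh}
Y=e^{sL_1}\phi,\qquad P=\int_s^0c(r)\,e^{(s-r)L_2}e^{rL_1}\phi\,dr .
\end{equation}
Whenever it makes sense, it solves \eqref{red} with $v=0$, $Y(0)=\phi$ and $P(0)=0$.

\emph{Step 1: equal exponents.} Here $L_2=(d_2/d_1)L_1$. Thus \eqref{duh} makes sense for every $\phi$ with bounded spectral support for $L_1$. Such $\phi$ are dense in $L^2(0,1)$, which proves $i)$.

\emph{Step 2: cases} (a), (b) \emph{and} (c). Let $\alpha_1\ne\alpha_2$. Theorem \ref{rigid} $ii)$ applies with $\kappa=\alpha_1-\alpha_2$ and $\lambda=0$, so the elements of $\cS_a$ vanish on $(x_2,1)$. With Theorem \ref{arith}, this gives $\cS_a\subset X\oplus L^2(\omega)$ in all four cases. By Lemma \ref{glue}, it remains to find left solutions with $P^-(0)=0$ whose values $Y^-(0)$ span a dense subspace of $X$. In case (a) there is nothing to do.

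Let $\mathcal P_i$ be the linear span of the powers $x^\sigma$, $\sigma\in\Lambda_i$. Its elements satisfy the boundary condition of $L_i$ at $0$. The operator $L_i$ maps $\mathcal P_i$ into itself, and each element is annihilated by a power of $L_i$. So $e^{sL_i}$ is defined on $\mathcal P_i$ by a finite sum, for all real $s$. Therefore \eqref{duh} is a left solution as soon as $\phi\in\mathcal P_1$ and $L_1^j\phi\in\mathcal P_2$ for all $j\geq0$. This holds for $\phi=x^{\sigma_1}$ in case (b). In case (c) it holds for all $\phi\in\mathcal P_1$, and $\mathcal P_1$ is dense in $L^2(0,x_1)$ by the Weierstrass theorem.

\emph{Step 3: the profiles in case} (d). Now $\theta_2/\theta_1$ is an integer $\geq2$, so $\theta_1\le1$ and $\sigma_1=0$. Put $\gamma=\theta_2-\theta_1$. For $0<\rho<1$, let $\mathcal A_\rho$ be the Banach space of series $\sum_{\sigma\in\Lambda_1}u_\sigma x^\sigma$ with norm $\sum|u_\sigma|\rho^\sigma$. Consider the operator
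\[
\cW=\sum_{i,l\geq0}\binom{i+l}{i}\frac{c^{(i)}(0)}{c(0)}\,J_2^{i+l}L_1^l .
\]
Let $\sigma\in\Lambda_1$ and $\tau=\sigma-l\theta_1$. If $\tau<0$, then $L_1^lx^\sigma=0$. Otherwise \eqref{mono} gives $J_2^{i+l}L_1^lx^\sigma=w\,x^{\sigma+l\gamma+i\theta_2}$, with
\[
0<w=\frac{\prod_{j=1}^ld_1(\tau+j\theta_1)(\tau+(j-1)\theta_1+1)}{\prod_{j=1}^{i+l}d_2(\tau+j\theta_2)(\tau+(j-1)\theta_2+1)}\le C^{i+l}\frac{l!^2}{(i+l)!^2}.
\]
Here we used $\theta_1<\theta_2$ for the first $l$ factors. Since $|c^{(i)}(0)/c(0)|\le C^ii!^2$, the norm on $\mathcal A_\rho$ satisfies
\[
\|\cW-\mathrm{Id}\|\le\sum_{(i,l)\ne(0,0)}C^{i+l}\rho^{\,l\gamma+i\theta_2}\le\frac13
\]
for a small $\rho$ independent of $a$, which we fix. Thus $\|\cW^{-1}-\mathrm{Id}\|\le1/2$. As $\cW-\mathrm{Id}$ strictly raises exponents, the functions $\phi_\sigma=\cW^{-1}x^\sigma$, $\sigma\in\Lambda_2$, have the form
\begin{equation}\label{pert}
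\phi_\sigma=x^\sigma\Big(1+\sum_{t>0}v_{\sigma,t}\,x^t\Big),\qquad\sum_{t>0}|v_{\sigma,t}|\rho^t\le\frac12 .
\end{equation}
By Lemma \ref{muntz} in the appendix, they span a dense subspace of $L^2(0,x_1)$ when $x_1<\rho$.

\emph{Step 4: the left solutions in case} (d). Fix $\sigma\in\Lambda_2$ and write $\phi_\sigma=\sum_mf_mE_m^1$. By \eqref{mono}, $|f_m|\le C_\sigma R^mm!^2$, with $R$ independent of $\sigma$ and $a$.

We use the Gevrey version of Borel's theorem (see \cite{MRR2}). It states that for each $R>0$ there is $R_1>0$ with the following property: if $f_m=O(R^mm!^2)$, there is $f\in C^\infty([-h,0])$ with $f^{(m)}(0)=f_m$ and $\sup|f^{(m)}|=O(R_1^mm!^2)$. With this $f$, put
\begin{align*}
Y^-&=\sum_{m\geq0}f^{(m)}(s)E_m^1,\\
P^-&=\sum_{m,n\geq0}(cf^{(m)})^{(n)}(s)\,J_2^{n+1}E_m^1-c(0)\,e^{sL_2}J_2x^\sigma .
\end{align*}
The last term is well defined because $J_2x^\sigma\in\mathcal P_2$. By Leibniz's rule and \eqref{mono},
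\[
|(cf^{(m)})^{(n)}|\le C_\sigma R_2^{m+n}(m+n)!^2,\qquad J_2^{n}E_m^1\le\frac{C^{m+n}x^{m\theta_1+n\theta_2}}{(m+n)!^2},
\]
with $R_2$ and $C$ independent of $\sigma$ and $a$. So there is $x_*\in(0,\rho]$, independent of $\sigma$ and $a$, such that the two series and all their $s$-derivatives converge absolutely and uniformly for $0\le x\le x_*$. They are power series in $x^{\theta_1}$, so they can be differentiated termwise in $(0,x_*)$. This gives $L_1Y^-=Y^-_s$ and $L_2P^-=P^-_s+cY^-$. Each term satisfies the boundary condition at $0$ and the operators $L_i$ are closed. Hence $(Y^-,P^-)$ is a left solution when $x_1<x_*$.

Finally $Y^-(0)=\phi_\sigma$. Since $L_1^l\phi_\sigma=\sum_mf_{m+l}E_m^1$, Leibniz's rule gives
\[
P^-(0)=c(0)\,J_2(\cW\phi_\sigma-x^\sigma)=0 .
\]
This completes case (d).
\end{proof}

For nonnegative densities the obstruction is stronger.

\begin{corollary}
Assume \eqref{Hmu} and \eqref{Hp}, with $\alpha_1\neq\alpha_2$. Let $(y,p)$ be a solution of \eqref{sys} with $y,p\geq0$. For almost every $a\in(0,A)$ such that $p(T,a,\cdot)=0$, one has
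\[
y(T+s,a+s,x)=p(T+s,a+s,x)=0\quad\text{for }-\min(T,a)<s\le0,\ \ x_2<x<1 .
\]
\end{corollary}

\begin{proof}
By Theorem \ref{rigid} $ii)$, $Y(0)=0$ on $(x_2,1)$. The strong maximum principle gives $Y=0$ on $(x_2,1)$ at all earlier times. There $P$ then solves a homogeneous equation, and the same principle gives $P=0$.
\end{proof}

In contrast, if $\alpha_1=\alpha_2$ and $\phi>0$ is the first eigenfunction of $L_1$, then \eqref{duh} describes a cohort in which $Y$ stays positive, while $P$ is positive for $s<0$ and vanishes at $s=0$.

\begin{remark}
These obstructions concern exact extinction only. By Lemma \ref{null}, every free final state of \eqref{red} is reachable. Such states are dense in $L^2(0,1)^2$, because the evolution operator is triangular and its diagonal entries $e^{hL_i}$ have dense range. So \eqref{red} is both null and approximately controllable for all exponents.
\end{remark}

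\begin{remark}
In Theorem \ref{rigid} $i)$(b), the error $o(x^\gamma)$ on $b$ cannot be replaced by $O(x^\gamma)$. Take $k_1=x^{4/5}$ and $k_2=x^{1/5}$. Then $3\theta_1=2\theta_2$, so $E_1^2/E_2^1$ is a positive constant $b_0$. After division by $E_2^1$, the equation
\[
\sum_{j=0}^2J_2^j(bE^1_{2-j})=E_1^2
\]
reads $b+\mathcal Kb=b_0$. By \eqref{mono}, $\mathcal K$ maps $x^{l\gamma}$ to a combination of $x^{(l+1)\gamma}$ and $x^{(l+2)\gamma}$, with coefficients bounded in $l$. So there is a solution $b=b_0+O(x^\gamma)$, given near $0$ by a convergent series in $x^\gamma$. Let $\mu_1=\mu_2=0$ and let $\mu_3$ be a positive extension of $b$, smooth on $(0,1]$. The pair
\[
Y=e^{sL_1}E_2^1,\qquad P=\sum_{j=0}^2J_2^{j+1}(b\,\partial_s^jY)-e^{sL_2}E_2^2
\]
solves the uncontrolled system near $0$, with $P(0)=0$ and $Y(0)>0$. For small $x_1$, the construction of Lemma \ref{glue}, with $\psi=0$ and $\mu_3$ in place of $c$, extends it to a solution of \eqref{coh}.
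\end{remark}

\section{Appendix}

We prove here Lemma \ref{jets} and the density result used in Step 3.

Let $(k,L,V)$ be one of the triples $(k_i,L_i,V_i)$, and let $I=[0,\bar x)$ be as in Section \ref{sec2}. A \emph{cut-off} is a function $\zeta\in C_c^\infty((-h,0]\times I)$ that is independent of $x$ near $x=0$. We call $u$ a \emph{local solution} of $u_s-Lu=F$ if this equation holds in the sense of distributions in $(-h,0)\times(0,\bar x)$, and if $\zeta u\in L^2(-h,0;V)$ and $\zeta F\in L^2$ for every cut-off.

Fix $\xi\in(0,\bar x)$ and $0<r_0<\min(1,h/2,\bar x-\xi)$. For $0\le r\le r_0$, let $\|\cdot\|_r$ be the $L^2$ norm on $(-h/2-r,0)\times(0,\xi+r)$. We begin with an inequality of Caccioppoli type.

\begin{lemma}\label{cacc}
If $u$ is a local solution of $u_s-Lu=F$, then $\zeta u\in H^1(-h,0;L^2)\cap L^2(-h,0;D(L))$ for every cut-off. For $0<\epsilon\le r\le r_0$,
\begin{equation}\label{Cac}
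\epsilon\|\sqrt ku_x\|_{r-\epsilon}+\epsilon^2\|u_s\|_{r-\epsilon}\le C\big(\|u\|_r+\epsilon^2\|F\|_r\big).
\end{equation}
If moreover $\zeta F_s\in L^2$ for every cut-off, then $u_s$ is a local solution with right side $F_s$.
\end{lemma}

\begin{proof}
The function $w=\zeta u$ vanishes near $s=-h$ and satisfies
\[
w_s-Lw=\tilde F:=\zeta F+(\zeta_s-(k\zeta_x)_x)u-2k\zeta_xu_x\in L^2 .
\]
Since $C_c^\infty(0,1)$ is dense in $V$, it is the variational solution of this equation. As $L$ is self-adjoint and nonpositive, $w$ has the stated regularity and $\|w_s\|_{L^2}\le\|\tilde F\|_{L^2}$.

Now use cut-offs with $|\zeta_s|+|\zeta_x|\le C/\epsilon$ and $|\zeta_{xx}|\le C/\epsilon^2$. Testing the equation with $\zeta^2u$ bounds $\epsilon\|\sqrt ku_x\|_{r-\epsilon/2}$ by the right side of \eqref{Cac}. The bound on $w_s$, with a cut-off between the levels $r-\epsilon$ and $r-\epsilon/2$, then gives \eqref{Cac}. The last assertion follows by applying \eqref{Cac}, for arbitrary cylinders of this kind, to backward difference quotients in $s$.
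\end{proof}

\begin{proof}[Proof of Lemma \ref{jets}]
$i)$ By Lemma \ref{cacc} and induction, all $s$-derivatives of $Y$ and $P$ are local solutions of the differentiated equations. Hence $\zeta Y\in C^\infty([-h,0];D(L_1))$ and $\zeta P\in C^\infty([-h,0];D(L_2))$. In particular $y_j$ belongs locally to $D(L_1)$, and
\[
L_1y_j=G_j:=y_{j+1}+\sum_{l\le j}\tbinom jl\mu_{1,l}\,y_{j-l}.
\]
In case (WD), two integrations give \eqref{yj} with $f_j=(k_1y_j')(0)$, and
\begin{equation}\label{supW}
\|y_j\|_{L^\infty(0,\xi)}\le C\big(\|y_j\|_{L^2(0,\xi)}+\|G_j\|_{L^2(0,\xi)}\big).
\end{equation}
In case (SD) we have $k_1y_j'=\int_0^xG_j$. Put $|u|_\nu=\sup_{x\le\xi}x^{-\nu}\int_0^x|u|$, so that $|y_j'|\le C|G_j|_\nu\,x^{\nu+\theta_1-2}$. For $1/2\le\nu<1$ and $\nu'=\min(1,\nu+\theta_1/2)$, integration gives
\begin{equation}\label{supS}
|y_j(x)|\le C\big(\|y_j\|_{L^2(0,\xi)}+|G_j|_\nu\big)\,x^{\nu'-1},\qquad0<x\le\xi .
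\end{equation}
All the $|y_j|_{1/2}$ are finite by the Cauchy--Schwarz inequality. So a fixed number of applications of \eqref{supS} shows that all the $y_j$ are bounded. Then \eqref{yj} holds with $f_j=y_j(0)$. The same argument now applies to the $p_j$.

$ii)$ We first prove Gevrey bounds by the nested domain argument of Morrey and Nirenberg \cite{MN}. We claim that, for some $B\geq2K$,
\[
\epsilon^{2j}\|\partial_s^jY\|_{r_0-j\epsilon}\le B^{j+1}\quad\text{whenever }j\epsilon\le r_0 .
\]
This holds for $j=0$ if $B$ is large. Assume it up to $j$. Since $\binom jl\,l!^2\le j^{2l}$ and $j\epsilon\le1$,
\[
\epsilon^{2j}\|\partial_s^j(\mu_1Y)\|_{r_0-j\epsilon}\le\sum_{l\le j}(j\epsilon)^{2l}K^{l+1}B^{j-l+1}\le2KB^{j+1}.
\]
So \eqref{Cac}, applied to $\partial_s^jY$, gives the claim for $j+1$ if $B\geq C(1+2K)$.

Take $\epsilon=r_0/j$ for $j\ge1$ and use the trace inequality at $s=0$. With a larger $B$, we get $\|y_j\|_{L^2(0,\xi)}\le B^{j+1}(j+1)^{2j}$. Bounds of this form pass from $(y_j)$ to $(G_j)$, again with a larger $B$. By \eqref{supW}, or a fixed number of applications of \eqref{supS}, we may thus assume
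\begin{equation}\label{gev}
\|y_j\|_{L^\infty(0,\xi)}\le B^{j+1}(j+1)^{2j},\qquad B\geq2K .
\end{equation}

Let $x_0\in[0,\xi]$ be the largest number such that all the $y_j$ vanish on $(0,x_0)$, and suppose $x_0<\xi$. Since $f_j=0$, we have $y_j=\tilde JG_j$ on $(x_0,\xi)$, where $\tilde J$ is $J_1$ with both integrals starting at $x_0$. We claim that, for all $j,n\geq0$,
\[
|y_j|\le B^{j+1}(2B)^n(j+n+1)^{2(j+n)}\,\tilde J^n1\quad\text{on }(x_0,\xi).
\]
For $n=0$ this is \eqref{gev}. If it holds for $n$, then
\[
|G_j|\le B^{j+1}(2B)^n(B+2K)(j+n+2)^{2(j+n+1)}\,\tilde J^n1,
\]
which gives it for $n+1$.

Next, $\tilde J^n1\le\eta(x)^n/n!^2$ for a function $\eta$ that tends to $0$ at $x_0$. In case (SD) with $x_0=0$, formula \eqref{mono} gives this with $\eta=x^{\theta_1}/(d_1\theta_1^2)$. Otherwise take $\eta=(x-x_0)\int_{x_0}^x1/k_1$. Indeed, $\tilde J^n1$ is an integral over two interlaced ordered families of $n$ variables, and we may drop the interlacing.

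Since $(j+n+1)^{2(j+n)}\le C_j8^nn!^2$, letting $n\to\infty$ shows that all the $y_j$ vanish where $16B\eta<1$. This contradicts the choice of $x_0$. Hence $x_0=\xi$, and $\xi<\bar x$ was arbitrary.
\end{proof}

The last lemma adapts the classical proof of M\"untz's theorem through the Blaschke condition.

\begin{lemma}\label{muntz}
Let $\Lambda\subset[0,\infty)$ be an infinite arithmetic progression and $0<x_1<\rho$. Any family $(\phi_\sigma)_{\sigma\in\Lambda}$ satisfying \eqref{pert} spans a dense subspace of $L^2(0,x_1)$.
\end{lemma}

\begin{proof}
Suppose that $g\neq0$ is orthogonal to all the $\phi_\sigma$. The function
\[
G(z)=\int_0^{x_1}g(x)(x/x_1)^z\,dx
\]
is bounded and holomorphic in $\operatorname{Re}z>0$, and not identically zero. For $\sigma\in\Lambda$,
\[
G(\sigma)=-\sum_{t>0}v_{\sigma,t}\,x_1^t\,G(\sigma+t).
\]
By \eqref{pert}, we reach a contradiction if we find $\sigma\in\Lambda$ with
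\begin{equation}\label{goal}
G(\sigma)\neq0,\qquad|G(\sigma+t)|\le(\rho/x_1)^t|G(\sigma)|\quad\text{for all }t>0 .
\end{equation}

The factorization of bounded holomorphic functions in a half-plane \cite[Chapter 11]{Duren} gives, for $\sigma>0$,
\[
|G(\sigma)|=\|G\|_\infty\exp\Big(-\tau\sigma-\int_\R\frac{\sigma\,d\nu(r)}{\sigma^2+r^2}\Big)\prod_n\Big|\frac{\sigma-z_n}{\sigma+\bar z_n}\Big| .
\]
Here $\tau\geq0$, the measure $\nu\geq0$ satisfies $\int d\nu/(1+r^2)<\infty$, and the zeros $z_n$ satisfy $\sum\operatorname{Re}z_n/(1+|z_n|^2)<\infty$. We have
\begin{gather*}
\partial_\sigma\frac{\sigma}{\sigma^2+r^2}\geq-\frac1{\sigma^2+r^2},\\
\frac{(\sigma+t-z)(\sigma+\bar z)}{(\sigma+t+\bar z)(\sigma-z)}=1+\frac{2t\operatorname{Re}z}{(\sigma-z)(\sigma+t+\bar z)} .
\end{gather*}
Define
\[
\psi(\sigma)=\int_\R\frac{d\nu(r)}{\sigma^2+r^2}+\sum_n\frac{2\operatorname{Re}z_n}{|\sigma-z_n|\,|\sigma+\bar z_n|}.
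\]
If $\psi(\sigma)$ is finite, then $G(\sigma)\ne0$ and $|G(\sigma+t)|\le e^{t\psi(\sigma)}|G(\sigma)|$ for $t>0$. So \eqref{goal} follows once we show that $\psi\to0$ along a sequence in $\Lambda$.

Let $Z_j$ be the set of zeros within distance $2^{j-1}$ of $[2^j,2^{j+1}]$, and let $n_j$ be their number, with multiplicity. These zeros satisfy $2^{j-1}\le\operatorname{Re}z\le|z|\le5\cdot2^{j-1}$. Hence $\sum_jn_j2^{-j}<\infty$, and so $jn_j2^{-j}\to0$ along a subsequence.

Let $\sigma\in[2^j,2^{j+1}]$. The zeros outside $Z_j$ contribute at most $C\sum_n\operatorname{Re}z_n/(\sigma^2+|z_n|^2)$ to $\psi(\sigma)$. This sum and the integral tend to $0$ as $j\to\infty$, by dominated convergence. The zeros in $Z_j$ contribute at most $\sum_{z\in Z_j}2/|\sigma-z|$.

The set $\Lambda\cap[2^j,2^{j+1}]$ has a number of points comparable to $2^j$, and all but $O(n_j)=o(2^j)$ of them are at distance at least $1$ from $Z_j$. The sum of the last contribution over these points is $O(jn_j)$. At one of them it is therefore $O(jn_j2^{-j})$, which tends to $0$ along the subsequence.
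\end{proof}

\end{document}
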